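# Guaranteed Mean Q-Error for Learned Cardinality Estimation: Tight Model Size Bounds for Uniform Range Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned cardinality estimators are commonly trained and compared by their mean q-error, the average factor by which an estimate misses the true count. The model size bounds of Zeighami and Shahabi concern absolute error instead. We determine what it costs to carry their average-case guarantee over to q-error. As in their work, queries are uniformly distributed axis-aligned ranges, and the guarantee must hold on every dataset of $n$ records. For any fixed dimensionality $d$ and any fixed target above 1, we prove that the number of bits needed to keep the mean q-error within the target is $\Theta(n^{1/3})$ for $d=1$, $\Theta(n^{1/3}\log^{5/3}n)$ for $d=2$, and $\Theta(n^{(d-1)/(d+1)})$ for $d\ge3$. We also give bounds, tight up to constant factors, for every fixed positive moment of the q-error and for a polynomial range of targets. The lower bounds hold even if empty queries are charged no error. In contrast, a uniform random sample needs $\Omega(n)$ records to meet any fixed target.

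## 1 Introduction

Learned models have become a leading approach to cardinality estimation, the task of predicting how many records satisfy a query. Their accuracy is usually established by experiments on a few datasets. Zeighami & Shahabi (2024) asked what it takes to guarantee accuracy on all datasets. They bounded the *required model size*, the number of bits a model needs to stay within a tolerable error on every dataset of a given size. Their bounds measure absolute error, and they list other error metrics among the possible extensions.

Query optimization depends on ratios. The standard metric there is the *q-error*, the factor between the estimate and the true count (Moerkotte et al., 2009), and estimators such as that of Kipf et al. (2019) are trained to minimize its mean. Existing results do not determine the cost of guaranteeing this quantity. Average absolute error $\delta n$ needs a number of bits independent of $n$ (Blei et al., 2007), but says little about queries with small answers. Average absolute error $\epsilon$ does give mean q-error at most $1+\epsilon$, but for constant $\epsilon$ the model of Zeighami & Shahabi has size at least linear in $n$. A constant bound on the q-error of *every* query requires linear space (Bagchi et al., 2007).

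We show that, for uniform queries, mean q-error can be guaranteed by a model polynomially smaller than the data. We find the optimal size in every fixed dimension.

### 1.1 Our Results

| Dimensionality | Mean q-error (uniform dist.), Theorem 3 | $p$-th moment (uniform dist.), Theorem 3 | Mean q-error (worst dist.), Theorem 4 |
|---|---|---|---|
| $d=1$ | $\Theta(x^{1/3})$ | $\Theta(y^{\frac1{p+2}})$ | $\Omega(n/(1+\epsilon)^2)$ |
| $d=2$ | $\Theta(x^{1/3}\log^{5/3}x)$ | $\Theta(y^{\frac1{p+2}}\log^{\frac{p+4}{p+2}}y)$ | $\Omega(n/(1+\epsilon)^2)$ |
| $d\ge3$ | $\Theta(x^{\frac{d-1}{d+1}})$ | $\Theta(y^{\frac{d-1}{p(d-1)+2}})$ | $\Omega(n/(1+\epsilon)^2)$ |

*Table 1: Bits required to keep the mean, or the $p$-th moment, of the q-error at most $1+\epsilon$. Here $x=n/\epsilon^2$ and $y=n^p/\epsilon^2$, the parameters $d$ and $p$ are fixed, and $\epsilon$ lies in the range of Theorem 3.*

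Table 1 collects our bounds. Under uniform queries, a lower bound for arbitrary models (Theorem 1) is matched by a construction (Theorem 2) up to a constant factor. There are three regimes. For $d\ge3$, the cost comes from wide queries with a corner near a surface on which the data is concentrated. For $d=1$, it comes from short queries. For $d=2$, the two effects have the same exponent, and small queries of all aspect ratios contribute together. This produces the factor $\log^{5/3}$.

Some assumption on the queries is necessary: under an unfavorable distribution, any fixed target needs linearly many bits (Theorem 4).

### 1.2 Discussion

For a model of fixed size, the best mean q-error that can be guaranteed grows like $\sqrt n$. This is the same order as for a model that ignores the data and always answers $\sqrt n$. Keeping a fixed guarantee requires the model to grow polynomially, for instance like $\sqrt n$ in three dimensions. Uniform sampling does much worse (Sec. 4).

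Our bounds are information theoretic, and their constants depend on $d$. The lower bounds apply to every architecture and training procedure. The upper bounds use a purpose-built encoding, and we do not claim that a trained neural network attains them.

## 2 Preliminaries

**Setup.** We use the setting of Zeighami & Shahabi (2024). A dataset $D\in[0,1]^{n\times d}$ has $n$ records, which need not be distinct. A query is a box $q=\prod_j[a_j,b_j]$, and $c_D(q)$ is the number of records in it. In their *uniform distribution*, the right endpoints $b_j$ and the lengths $b_j-a_j$ are independent and uniform on $[0,1]$. Thus $(a,b)$ has density 1 on
$$\{0\le b_j\le1,\ \ b_j-1\le a_j\le b_j\ \text{ for all } j\}.$$
Queries follow this distribution unless stated otherwise.

**Q-Error.** For $u,v>0$, let $\operatorname{qerr}(u,v)=\max\{u/v,v/u\}$. As usual, a zero count is replaced by one, so we set $c_D^+=\max\{1,c_D\}$. For $p>0$, the error of a positive measurable estimator $\hat c$ is
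$$E_p(\hat c,D)=\mathbb E_q\big[\operatorname{qerr}(\hat c(q),c_D^+(q))^p-1\big].$$
In particular, $E_1\le\epsilon$ means that the mean q-error is at most $1+\epsilon$.

**The Model Size Problem.** A model of size $\sigma$ consists of a training function $\rho$, which maps datasets to $\{0,1\}^\sigma$, and an inference function $\hat c(q;\theta)$. Both may depend on $n$, $d$, $p$ and the target error.

**Definition 1 (Required Model Size).** $\Sigma_p$ is the least size of a model with $E_p(\hat c(\cdot\,;\rho(D)),D)\le\epsilon$ for all $D\in[0,1]^{n\times d}$.

Logarithms have base 2, and $\kappa=\max\{1,d-1\}$. Implied constants depend only on $d$, $p$ and the exponents $\beta,\gamma$ below.

## 3 Bounds on Model Size for Guaranteed Q-Error

We treat uniform queries first and arbitrary distributions afterwards. Proofs are in Appendix A.

### 3.1 Bounds Considering the Uniform Distribution

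We describe the trade-off between size and error through a real parameter $N\ge2$. Define
$$\big(S(N),\eta(N)\big)=\begin{cases}(N,\ 1/N)&d=1,\\ (N\log N,\ (\log N)/N)&d=2,\\ (N,\ N^{-1/(d-1)})&d\ge3,\end{cases}\qquad \Delta(N)=\eta(N)\Big(\frac nN\Big)^{p/2}.$$

#### 3.1.1 Lower Bound

**Theorem 1.** *For every $d\ge1$ and $p>0$ there is $\alpha>0$ with the following property. If $N\ge2$ and $S(N)\le\alpha n$, then every model of size at most $\alpha S(N)$ has $E_p\ge\alpha\Delta(N)$ on some dataset. This remains true if queries with $c_D(q)=0$ are charged no error.*

The hard datasets put about $n/N$ records at each of up to $N$ locations. Choosing the locations takes about $S(N)$ bits and affects about an $\eta(N)$ fraction of the queries. A model that cannot tell a count of 1 from a count of $n/N$ has q-error at least $\sqrt{n/N}$ on one of them.

#### 3.1.2 Upper Bound

**Theorem 2.** *Fix $d\ge1$, $p>0$ and $\gamma>0$. For $2\le N\le n^{1-\gamma}$, there is a model of size $O(S(N))$ with $E_p=O(\Delta(N))$ on every dataset.*

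For $d\ne2$, this model spends $O(1)$ bits per $n/N$ records. It therefore cannot afford $N$ representative records with $\log N$ bits each. For $d=2$, its size is that of only $O(N)$ such records. Most of the proof is devoted to staying within these budgets.

#### 3.1.3 Required Model Size

**Theorem 3.** *Fix $d\ge1$, $p>0$ and $0<\beta<1/\kappa$. There is $\alpha'>0$ such that, for all sufficiently large $n$ and all $n^{-\beta}\le\epsilon\le\alpha'n^{p/2}$, with $y=n^p/\epsilon^2$:*

*(i) for $d=1$, $\ \Sigma_p=\Theta\big(y^{1/(p+2)}\big)$;*

*(ii) for $d=2$, $\ \Sigma_p=\Theta\big(y^{1/(p+2)}(\log y)^{(p+4)/(p+2)}\big)$;*

*(iii) for $d\ge3$, $\ \Sigma_p=\Theta\big(y^{(d-1)/(p(d-1)+2)}\big)$.*

The range includes every fixed $\epsilon>0$, and it nearly exhausts the targets for which a nontrivial sublinear model exists. For $\epsilon\ge n^{p/2}$, the constant estimate $\sqrt n$ suffices. For $\epsilon$ below a small multiple of $n^{-1/\kappa}$, Theorem 1 gives $\Sigma_p=\Omega(n)$. For fixed $\epsilon$, the exponent of $n$ tends to 1 as $p$ grows, in agreement with the linear cost of a worst-case guarantee.

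### 3.2 Bounds Considering Arbitrary Distributions

The integrand of $E_p$ is nonnegative. Hence Theorem 2 extends to query distributions with bounded density relative to the uniform one, with the error multiplied by that bound. It does not extend to all distributions.

**Theorem 4.** *Let $d\ge1$ and $p,\epsilon>0$, and let $w$ be the least integer exceeding $(1+4\epsilon)^{2/p}$. There is a query distribution, depending on $n$ and $w$, under which every model with $E_p\le\epsilon$ on all datasets has size at least $\lfloor n/w\rfloor/8$.*

## 4 Comparison with Sampling

Zeighami & Shahabi (2024) use a random sample as their experimental baseline. For q-error, the comparison can be made analytically.

**Proposition 1.** *If an estimator depends on the data only through a uniform sample of $s$ records, $1\le s\le n/2$, then on some dataset its expected $E_p$ is at least $2^{-d-1}(\lfloor n/(2s)\rfloor^{p/2}-1)$.*

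So a fixed mean q-error needs $\Omega(n)$ sampled records even for $d=1$, where $O(n^{1/3})$ bits suffice for the best model. The cause is the familiar failure of sampling on queries that match no sampled record.

## 5 Related Work

The closest work is Zeighami & Shahabi (2024), whose framework and pigeonhole argument we use. For absolute error, Wei & Yi (2018) give tight worst-case bounds in the plane. Average absolute error is governed by the metric entropy of distribution functions (Blei et al., 2007), and Bilyk et al. (2026) recently found the sharp logarithmic factors in related entropy problems. Croquevielle et al. (2026) prove lower bounds for learned indexes. These results do not concern relative error.

For relative error, Bagchi et al. (2007) show that approximating all planar dominance counts within a factor $f$ takes $\Omega(n/f^2)$ space. Theorem 4 is a simple averaged version of that phenomenon. Tao & Wang (2019) guarantee relative error above a selectivity threshold, and Li et al. (2021) bound the q-error of sampling in terms of the true count. We know of no earlier determination of the space needed for mean q-error.

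Several ingredients of our proofs are known. Antichains and diagonal chains are the standard tools for the entropy of monotone sets and functions (Dudley, 1999; Gao & Wellner, 2007). Our planar lower bound uses the binary nets that Wei & Yi (2018) used for absolute error. Reducing approximate counting to sampled threshold tests follows Aronov & Har-Peled (2008). Storing a predictor together with its mistakes is the idea behind learned Bloom filters (Kraska et al., 2018). Splitting boxes as in a range tree and shifting a grid at random are folklore. To our knowledge, the new ingredients are Lemmas 5 and 6, and their use in the threshold tests of Lemma 2.

## 6 Conclusion

For uniform range queries in every fixed dimension, we determined the model size required to guarantee the mean or any fixed positive moment of the q-error, over the range of targets in Theorem 3. Open questions include the dependence of the constants on $d$, workloads drawn from the data, and whether trainable architectures can reach these sizes.

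## A Proofs

### A.1 Intuition

The lower bounds construct many datasets, any two of which have very different counts on a noticeable fraction of the queries.

The upper bound stores a test for each threshold $\lambda$ in a doubling sequence. A test reports whether the count is roughly above or below $\lambda$. It may abstain, but it is never wrong, and an abstention costs about $\lambda^{p/2}$. For $\lambda\le n/N$, we store a coarse picture of the boundary between the two answers. Larger thresholds need a finer picture, which is too expensive to store directly. However, the data then amounts to fewer than $N$ groups of $\lambda$ records, so a sparse sample predicts the fine picture. We store the sample and its mistakes.

### A.2 Background

We use two known facts.

**Codes (Gilbert–Varshamov).** For every $M\ge1$, there is a subset of $\{0,1\}^M$ with at least $e^{M/8}$ elements, any two of which differ in at least $M/4$ positions.

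**Approximations (Phillips, 2008).** Fix $d$, and let $0<\zeta\le1$. Every nonempty finite $X\subset\mathbb R^d$ has a *$\zeta$-approximation* of size $O(\zeta^{-1}\log^{O(1)}(2/\zeta))$. This is a subset $X'$ such that the fractions of $X$ and of $X'$ in any axis-aligned box differ by at most $\zeta$. The statement extends to multisets by perturbing repeated points.

The definitions of $S$ and $\eta$ give, for $N\ge2$ and $1\le t\le N/2$,
$$S(N/t)\le S(N)/t,\qquad \eta(N/t)\le t\,\eta(N),\qquad \eta(N)\ge N^{-1/\kappa}.\tag{1}$$

### A.3 Lower Bounds

**Lemma 1.** *Let $\mathcal F$ be a family of datasets, and let $w\ge1$. Suppose that for any two members, with probability at least $\delta$ over the query, one has count exactly 1 and the other has count at least $w$. Then every model with $2^\sigma<|\mathcal F|$ has $E_p\ge\delta(w^{p/2}-1)$ on some member, counting nonempty queries only.*

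*Proof.* Two members receive the same parameters, and hence the same estimates. On each query of the stated kind, their q-errors have product at least $w$. The $p$-th powers of these q-errors therefore sum to at least $2w^{p/2}$. So the two values of $E_p$ sum to at least $2\delta(w^{p/2}-1)$. ∎

#### A.3.1 Proof of Theorem 1

Let $w=\lfloor n/(2N)\rfloor$. For small $\alpha$ we have $w\ge2$, so $w^{p/2}-1=\Omega((n/N)^{p/2})$. In each case below, we index datasets by the words $\xi$ of a code of length $M=\Omega(S(N))$, and verify the hypothesis of Lemma 1 with $\delta=\Omega(\eta(N))$. This proves the theorem. Unused records are placed at $(1,\dots,1)$, which none of the queries below contains.

**Case $d=1$.** Split $[0,1]$ into $M=\lfloor N\rfloor$ equal intervals. At the midpoint of the $i$-th, put $w$ records if $\xi_i=1$ and one record otherwise. The queries inside that interval that contain its midpoint have probability $1/(4M^2)$. Hence we may take $\delta=1/(16M)$.

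**Case $d\ge3$.** Let $m=\lfloor N^{1/(d-1)}\rfloor$ and $h=1/(2dm)$, and let
$$Z=\Big\{z\in\mathbb Z^d:\ 0\le z_1,\dots,z_{d-1}<m,\ \ \textstyle\sum_jz_j=(d-1)m\Big\}.$$
This set has $M=m^{d-1}$ elements, and none dominates another. At the point $hz$, put $w$ records if $\xi_z=1$ and one record otherwise.

Consider the queries with $a\in(-\frac12,0)^d$ and $b\in hz+(0,h)^d$. Since $b_j<\frac12$, they lie in the support of the distribution and have probability $(h/2)^d$. They match only the records at $hz$. Hence we may take $\delta=\frac M4(h/2)^d=\Omega(1/m)$.

**Case $d=2$.** Let $k=\lfloor\log N\rfloor$. A dyadic rectangle of area $2^{1-k}$ is specified by the leading binary digits $(x_1\dots x_{k-t};\,y_1\dots y_{t-1})$ of the two coordinates, for some $1\le t\le k$. Index the positions of $\xi$ by these $M=k2^{k-1}$ rectangles. For each $x\in\{0,1\}^k$, define
$$y_t=x_{k-t+1}\oplus\xi(x_1\dots x_{k-t};\,y_1\dots y_{t-1}),\qquad t=1,\dots,k.$$
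Let $P_\xi$ consist of the $2^k$ resulting points $(0.x_1\dots x_k1,\ 0.y_1\dots y_k1)$, written in binary.

Step $t$ replaces $x_{k-t+1}$ by $y_t$ in the string $(x_1\dots x_{k-t+1};\,y_1\dots y_{t-1})$, and this is a bijection of $\{0,1\}^k$. Consequently, each coordinate takes each of its $2^k$ possible values once. Moreover, each indexed rectangle $R$ contains exactly two points. They lie in opposite quadrants of $R$, and $\xi(R)$ selects the pair of quadrants.

Put $w$ records at each point of $P_\xi$. Put one further record at the center of every dyadic rectangle of area $2^{-k-1}$. There are $(k+2)2^{k+1}$ centers, which is at most $n/2$ for small $\alpha$. The interior of such a rectangle contains no center but its own. Indeed, a rectangle of a different shape is longer along some axis, and along that axis its center lies on a grid line of the first shape.

Call a point *central* in a quadrant if, along each axis, its distance from both ends is at least $1/64$ of the side length. Among the midpoints of $g$ equal parts of an interval, at most $g/32$ are closer than this to a given end. So for each of the $k$ shapes of quadrants, at most $2^{k-3}$ points of $P_\xi$ are not central.

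For distinct codewords $\xi$ and $\xi'$, at least $2\cdot M/4=k2^{k-2}$ quadrants meet $P_\xi$ and miss $P_{\xi'}$. In at least $k2^{k-3}$ of them, the point of $P_\xi$ is central.

For each such quadrant $Q$, consider the queries in its interior that contain both this point and the center of $Q$. Along each axis, one endpoint can range over half of the side and the other over at least $1/64$ of it. These queries thus have probability at least $2^{-14}|Q|^2=2^{-2k-16}$. Their count is at least $w$ under $\xi$ and exactly 1 under $\xi'$. Almost surely, $Q$ is the smallest dyadic rectangle containing such a query, so different quadrants give disjoint events. Hence we may take $\delta=k2^{-k-19}$. ∎

#### A.3.2 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Let $M=\lfloor n/w\rfloor$, which we may assume is positive. Fix $M$ disjoint queries inside $(0,1)^d$, and use the uniform distribution on them. Put $w$ records or one record in each, according to a codeword, and put the rest at $(1,\dots,1)$. Lemma 1 applies with $\delta=1/4$, and $(w^{p/2}-1)/4>\epsilon$. ∎

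*Proof of Proposition 1.* Let $w=\lfloor n/(2s)\rfloor$. Take one dataset with $w$ records at the origin and another with one record there. All other records are at $(1,\dots,1)$. Under either dataset, the sample misses the origin with probability at least $1/2$, and the estimator is then the same. A query contains the origin but not $(1,\dots,1)$ with probability $2^{-d}$. Now argue as in Lemma 1. ∎

### A.4 Upper Bounds

Let $C=2^{d+1}$. A *$\lambda$-test* is an encoding of $D$ with a decoder that answers each query with *small*, *large* or *abstain*. For almost every query, *small* must imply $c_D(q)\le C\lambda$, and *large* must imply $c_D(q)\ge\lambda/C$. The next two lemmas are proved in Appendix B. Their bounds hold on every dataset.

**Lemma 2.** *Let $\lambda\ge1$ and $N\ge2$.*

*(i) There is a $\lambda$-test of size $O(S(N))$ that abstains with probability $O(\eta(N))$.*

*(ii) If $\lambda\ge n/N$ and $T\ge2$ is a power of two, there is a $\lambda$-test of size $O(S(N)\log^{d+2}T)$ that abstains with probability $O(\eta(N)/T)$.*

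**Lemma 3.** *For $n\ge2$ and $1/n\le\delta\le1$, there is an encoding of size $O(\delta^{-\kappa}\log^{O(1)}n)$ that yields an estimate $\tilde c$ with*
$$\mathbb E_q\min\Big\{1,\frac{|\tilde c(q)-c_D(q)|}{1+c_D(q)}\Big\}=O(\delta).$$

#### A.4.1 Proof of Theorem 2

**The encoding.** Let $\lambda_i=2^in/N$, for the integers $i$ with $1\le\lambda_i\le n/2$. We store one $\lambda_i$-test for each $i$, and write $P_i$ for its abstention probability.

For $i\le0$, apply Lemma 2(i) with parameter $N2^{pi/4}$. If this parameter is below 2, store nothing and always abstain. In both cases, (1) gives size $O(S(N)2^{pi/4})$ and $P_i=O(\eta(N)2^{-pi/4})$.

For $i>0$, apply Lemma 2(ii) with parameter $N2^{-i}=n/\lambda_i\ge2$ and $T=2^{\lceil p+1\rceil i}$. By (1), the size is $O(S(N)2^{-i}i^{d+2})$ and $P_i=O(\eta(N)2^{-pi})$.

The sizes sum to $O(S(N))$, and
$$\sum_i\lambda_i^{p/2}P_i=O(\Delta(N))\Big(\sum_{i\le0}2^{pi/4}+\sum_{i>0}2^{-pi/2}\Big)=O(\Delta(N)).\tag{2}$$

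If $\Delta(N)<1$, we also store the encoding of Lemma 3 with $\delta=\Delta(N)\ge1/n$. By (1),
$$\delta^{-\kappa}\le N(n/N)^{-p\kappa/2}\le Nn^{-\gamma p\kappa/2},$$
so this adds $O(N)$ bits. If $\Delta(N)\ge1$, we set $\tilde c=1$.

**The estimate.** For a given query, let $h$ be the minimum of $n$ and all $C\lambda_i$ whose test says *small*. Let $\ell$ be the maximum of 1 and all $\lambda_i/C$ whose test says *large*. Then $\ell\le c_D^+(q)\le h$.

If $h>4C^2\ell$, output $\sqrt{\ell h}$. To bound the error, choose $i$ with $h/(4C)<\lambda_i\le h/(2C)$. Then $C\ell<\lambda_i\le n/2$, so this test is stored. It cannot have said *small*, since $C\lambda_i<h$. It cannot have said *large*, since $\lambda_i/C>\ell$. Hence it abstained. The $p$-th power of the q-error is at most $h^{p/2}=O(\lambda_i^{p/2})$. By (2), these queries contribute $O(\Delta(N))$ to $E_p$.

If $h\le4C^2\ell$, output the point $\hat c$ of $[\ell,h]$ nearest to $\tilde c$. The q-error is at most $4C^2$, which suffices when $\Delta(N)\ge1$. Otherwise, note that the point of $[\ell,h]$ nearest to $c_D$ is $c_D^+$. This gives $|\hat c-c_D^+|\le|\tilde c-c_D|$, and so
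$$\operatorname{qerr}(\hat c,c_D^+)^p-1=O\Big(\min\Big\{1,\frac{|\tilde c-c_D|}{1+c_D}\Big\}\Big).$$
By Lemma 3, these queries also contribute $O(\Delta(N))$. ∎

#### A.4.2 Proof of Theorem 3

Let $N^*=y^{1/(p+2/\kappa)}$ for $d\ne2$, and $N^*=(y\log^2y)^{1/(p+2)}$ for $d=2$. Then $\Delta(N^*)=\Theta(\epsilon)$, and $S(N^*)$ has the order stated in the theorem. Since $y\le n^{p+2\beta}$ and $\beta<1/\kappa$, there is $\gamma>0$ with $N^*\le n^{1-2\gamma}$ for large $n$.

For $2\le t\le\sqrt{N^*}$, we have
$$\Delta(N^*/t)\ge\tfrac12t^{p/2}\Delta(N^*),\qquad \Delta(tN^*)\le2t^{-p/2}\Delta(N^*).$$
Take $t$ to be a large constant, and then take $\alpha'$ small enough that $N^*\ge t^2$. Theorem 1 at $N^*/t$ gives $\Sigma_p=\Omega(S(N^*))$. Theorem 2 at $tN^*$ gives $\Sigma_p=O(S(N^*))$. ∎

## B Proof of Technical Lemmas

Map $[-1,1]$ affinely onto $[0,\frac12]$ in each coordinate. We use only that the data and queries now lie in $[0,1)^d$, and that $(a,b)$ has density $O(1)$. Both facts survive translation by any vector in $[0,\frac12)^d$. Records are counted in half-open boxes $\prod_j[u_j,v_j)$, and null sets of queries are ignored.

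### B.1 Proof of Lemma 2 for $d=1$

Sort the records, and mark every $\lceil\lambda\rceil$-th one. Split $[0,1)$ into $M$ equal cells. For each cell, store whether it holds zero, one, or at least two marks.

Suppose the endpoints of a query lie in cells $i\le j$. If cells $i+1,\dots,j-1$ hold at least two marks, the count exceeds $\lambda$, and we answer *large*. If cells $i,\dots,j$ hold at most one mark, the count is below $2\lceil\lambda\rceil\le4\lambda$, and we answer *small*. Otherwise we abstain. For each value of $i+j$, at most one pair $(i,j)$ leads to abstention. So the abstention probability is $O(1/M)$.

For (i), take $M=\lceil N\rceil$. For (ii), take $M=\lceil NT\rceil$. There are then at most $N$ marks, so the occupied cells can be specified in $O(N\log T)$ bits. ∎

### B.2 Orthants and Patches

The *hull* of a query is the smallest dyadic box $H$ containing it. The hull has *level* $k$ if its volume is $2^{-k}$. Level $k$ has at most $(k+1)^{d-1}$ shapes, with $2^k$ boxes of each shape.

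The center of $H$ cuts it into $2^d$ *orthants*, and the query has one corner in each. For a point $x$ in an orthant $B$, let $F_B(x)$ count the records in the box spanned by $x$ and the center of $H$. Then $c_D(q)$ is the sum of the values $F_B$ at the $2^d$ corners. We give each orthant local coordinates in $[0,1]^d$, with the center of $H$ at the origin. In these coordinates, $F_B$ is nondecreasing.

A *patch* $W$ is a box inside an orthant. At level $k$, its *weight* is $\omega(W)=4^{-k}\operatorname{vol}(W)$, with volume measured in local coordinates. The probability that a query has hull $H$ and a corner in $W$ is $O(\omega(W))$. The orthants of level $k$ have total weight $O((k+1)^{d-1}2^{-k})$.

Our tests for $d\ge2$ tile the orthants by patches labeled *light*, *heavy* or *open*. A light patch must have $F_B\le2\lambda$ throughout, and a heavy patch must have $F_B\ge\lambda/2$ throughout. Initially, each orthant is a single open patch. The decoder answers *large* if some corner of the query lies in a heavy patch, and *small* if all corners lie in light patches. Otherwise it abstains. This is a valid $\lambda$-test, and its abstention probability is at most a constant times the total open weight.

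**Subdivision.** An *$m$-subdivision* cuts a patch $W$ into $m^d$ equal cells. It is specified by a downward closed set $U$ of grid vertices, with $F_B\le2\lambda$ on $U$ and $F_B\ge\lambda/2$ off $U$. A cell is light if its top vertex is in $U$, heavy if its bottom vertex is not in $U$, and open otherwise.

Index cells by their bottom vertices. The cells form at most $dm^{d-1}$ diagonal *chains* $z,z+\mathbf1,z+2\cdot\mathbf1,\dots$. In a chain, the top vertex of each cell is the bottom vertex of the next, so at most one cell is open. The remaining open weight is therefore at most
$$d\,\omega(W)/m.\tag{3}$$

The *exact* subdivision takes $U=\{F_B\le\lambda\}$. For $d\ge2$, it costs $O(m^{d-1})$ bits, since each of its $(m+1)^{d-2}$ planar slices is bounded by a lattice path with $2(m+1)$ steps. The next lemma gives a cheaper alternative.

**Lemma 4.** *Fix a constant $A\ge0$, and let $S\ge1$ and $T\ge2$, with $T$ an integer. Suppose the decoder knows a list of at most $ST^A$ patches. Let $Y$ contain each record independently with probability*
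$$\pi=\min\{1,\ 6(A+2d)(\ln T)/\lambda\}.$$
*Suppose a description of expected length $\Lambda$ determines how many records of $Y$ are counted by $F_B$ at each vertex of the $T$-grid of each listed patch. Then $T$-subdivisions of all listed patches can be stored in $O(\Lambda+S\log T)$ bits.*

*Proof.* Declare a vertex low if its sample count is at most $\pi\lambda$, and high otherwise. A *mistake* is a low vertex with $F_B>2\lambda$, or a high vertex with $F_B<\lambda/2$. If $\pi=1$, there are no mistakes. Otherwise, Chernoff's bound shows that each vertex is a mistake with probability at most $e^{-\pi\lambda/6}=T^{-A-2d}$.

There are at most $ST^{A+2d}$ vertices. By Markov's inequality, some $Y$ has at most $3S$ mistakes and a description of length at most $3\Lambda$. Store this description, and specify the set of mistakes in $O(S\log T)$ bits. The decoder flips the mistakes. Afterwards, all low vertices have $F_B\le2\lambda$ and all high vertices have $F_B\ge\lambda/2$. In each patch, take $U$ to be the downward closure of the low vertices. ∎

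When $\lambda\ge n/N$, the sample has expected size $O(N\log T)$.

### B.3 Proof of Lemma 2 for $d\ge3$

Let $m_k=N^{1/(d-1)}2^{-3k/4}$.

*Part (i).* At each level $k$ with $m_k\ge1$, store the exact $\lceil m_k\rceil$-subdivision of every orthant. Leave the other orthants open. Since $\frac34(d-1)\ge\frac32$, the number of bits used at level $k$ is
$$O\big((k+1)^{d-1}2^km_k^{d-1}\big)=O\big(N(k+1)^{d-1}2^{-k/2}\big).\tag{4}$$
By (3), or trivially when $m_k<1$, the open weight at level $k$ is
$$O\big((k+1)^{d-1}2^{-k}/m_k\big)=O\big(\eta(N)(k+1)^{d-1}2^{-k/4}\big).\tag{5}$$
Summing over $k$ proves (i).

For (ii), we must locate sampled records without spending $\log N$ bits on each. In an exact subdivision, the cells that are not heavy form an initial segment of each chain. Define the *depth* of such a cell, and of the records in it, as the number of cells that follow it in this segment.

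**Lemma 5.** *Let $d\ge3$. In the exact $m$-subdivision of an orthant, the depths of all records outside heavy cells sum to $O(\lambda m^{d-1})$.*

*Proof.* Fix $1\le s<m$. Group the cells into cubes of $s^d$ cells, truncated at the boundary. These cubes form at most $d\lceil m/s\rceil^{d-1}\le d(2m/s)^{d-1}$ diagonal chains.

In each chain of cubes, take the last cube that contains a cell $z$ of depth at least $s$, if there is one. The cell $z+s\mathbf1$ is not heavy, so $F_B\le\lambda$ at its bottom vertex. That vertex dominates the chosen cube and all earlier cubes of the chain. Hence the chain contains at most $\lambda$ records of depth at least $s$.

The sum of all depths is therefore at most $\sum_{s\ge1}\lambda d(2m/s)^{d-1}$. This is $O(\lambda m^{d-1})$ because $d\ge3$. ∎

*Part (ii).* Let $k_0=4(d-1)\log T$. At levels $k>k_0$, proceed as in (i) with $Tm_k$ in place of $m_k$. This divides (5) by $T$. It multiplies (4) by $T^{d-1}\le2^{k/4}$, so these levels cost $O(N)$ bits in total.

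At levels $k\le k_0$, first store the subdivisions from (i). The open patches at these levels are $O(N)$ cells and $T^{O(1)}$ undivided orthants. Apply Lemma 4 to them with $S=N$. By (3), their weight drops to $O(\eta(N)/T)$. It remains to describe $Y$.

For the undivided orthants, store the first $k_0+1+\log T$ binary digits of each coordinate of each sampled record. The expected cost is $O(N\log^2T)$.

Now let $B$ be a subdivided orthant of level $k$ that holds $n_B$ records. At a point of an open cell $z$, the function $F_B$ counts only records in cells $z'\le z$, and none of these cells is heavy. It therefore suffices to list, chain by chain, the sampled records outside heavy cells. For each, we give its depth in unary, which identifies its cell. A further $d\log T$ bits identify one of the $T^d$ parts of that cell. By Lemma 5, the expected length, including separators, is
$$O\big(m_k^{d-1}+\pi\lambda m_k^{d-1}+\pi n_B\log T\big)=O\big(m_k^{d-1}\log T+(n_B/\lambda)\log^2T\big).$$

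By (4), the first terms sum to $O(N\log T)$. Orthants of one shape are disjoint, and there are at most $(k_0+1)^d$ shapes. So the second terms sum to $O(N\log^{d+2}T)$. This bounds $\Lambda$ and proves (ii). ∎

### B.4 Proof of Lemma 2 for $d=2$

Let $K=\lceil\log N\rceil$. Translate the data and queries by a vector $\tau\in2^{-K-1}\mathbb Z^2\cap[0,\frac12)^2$, to be chosen below. Storing $\tau$ takes $2K$ bits.

In each orthant of level $k\le K$, put $J=2(K-k)$ and form the patches
$$W_{s,t}=[2^{-s-1},2^{-s}]\times[2^{-t-1},2^{-t}],\qquad 0\le s,t<J.$$
Tile the rest of the orthant by at most two strips of width $2^{-J}$ along the axes. The total number of patches is
$$\sum_{k\le K}O\big((k+1)2^k(K-k+1)^2\big)=O(K2^K).$$

Leave the strips open, as well as all orthants of level above $K$. Each strip has weight at most $4^{-K}$, so these open patches have total weight $O(K2^{-K})$.

Label $W_{s,t}$ light if $F_B\le\lambda$ at its top vertex, and heavy if $F_B>\lambda$ at its bottom vertex. Otherwise call it *critical*. Storing this classification costs $O(K2^K)$ bits. Although there are about $K^2$ shapes, the next lemma shows that the critical patches cost only as much as $O(K)$ shapes would.

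**Lemma 6.** *For some $\tau$, the sum $\Phi=\sum_{W\text{ critical}}\sqrt{\omega(W)}$ is $O(K)$.*

*Proof.* Choose $\tau$ uniformly. Let $Z$ be uniform on $2^{-K-1}\mathbb Z^2\cap[-\frac12,1)^2$. If $z_H$ is the center of a hull of level at most $K$, then $z_H-\tau$ takes each value with at most 9 times the probability that $Z$ does.

Fix one of the four orientations $v\in\{\pm1\}^2$ of an orthant. Let $G(i,j)$ be the probability that the box spanned by $Z$ and $Z+(v_12^{-i},v_22^{-j})$ holds more than $\lambda$ records of the untranslated data.

Consider a hull with sides $2^{-i}$ and $2^{-j}$, and its orthant of orientation $v$. The patch $W_{s,t}$ is critical exactly when the box at its top vertex holds more than $\lambda$ records and the box at its bottom vertex does not. These boxes are nested, so this has probability at most
$$9\big[G(i+s+1,\,j+t+1)-G(i+s+2,\,j+t+2)\big].$$
There are $2^{i+j}$ hulls of this shape, and $\sqrt{\omega(W_{s,t})}=2^{-i-j}\,2^{-(s+t)/2-1}$. The factors $2^{\pm(i+j)}$ cancel.

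Now fix $v,s,t$, and sum the bracket over $i+j\le K$. Along each of the $2K+1$ diagonals on which $i-j$ is constant, the sum telescopes to at most 1. Hence
$$\mathbb E\,\Phi\le4\cdot9\,(2K+1)\sum_{s,t\ge0}2^{-(s+t)/2-1}=O(K).\qquad\blacksquare$$

*Part (i).* Fix such a $\tau$. For each critical $W$ with $2^K\sqrt{\omega(W)}\ge1$, let $m_W$ be the largest power of two not exceeding this number, and store the exact $m_W$-subdivision. Leave the other critical patches open.

The subdivisions cost $O(\sum_Wm_W)=O(2^K\Phi)=O(K2^K)$ bits. By (3), each subdivided $W$ retains open weight at most $4\cdot2^{-K}\sqrt{\omega(W)}$. The same bound holds for the undivided critical patches, since they have $\sqrt{\omega(W)}<2^{-K}$. The total open weight is thus $O(K2^{-K})$, which proves (i).

*Part (ii).* Start from the test in (i). List its $O(K2^K)$ open patches of level at most $K$, together with all orthants of levels $K<k\le K+2\log T$. The list has at most $S(N)T^{O(1)}$ entries, and we apply Lemma 4 with $S=S(N)$.

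All coordinates of the grid vertices involved are dyadic rationals with $O(K+\log T)$ digits. Storing that many digits of each sampled record serves all shapes at once, so
$$\Lambda=O\big(N\log T\cdot(K+\log T)\big)=O\big(S(N)\log^2T\big).$$
By (3), the listed patches retain open weight $O(K2^{-K}/T)$. The unlisted levels have weight $O((K+\log T)2^{-K}T^{-2})$, which is also $O(K2^{-K}/T)$. ∎

### B.5 Proof of Lemma 3

Round the data to $2\lceil\log n\rceil$ binary digits. This changes the answer with probability $O(1/n)=O(\delta)$, so we may work with the rounded data. Let $K=\lceil\log(\delta^{-1}\log^{d+2}n)\rceil=O(\log n)$.

Consider an orthant $B$ of level $k\le K$, and put $J=K-k$. Call a dyadic cube in its local coordinates *flat* if $1+F_B$ at the top vertex is at most twice its value at the bottom vertex. A diagonal chain of equal cubes contains $O(\log n)$ cubes that are not flat. A maximal flat cube is either the whole orthant or a child of a cube that is not flat. Hence, at side $2^{-s}$, both the cubes that are not flat and the maximal flat cubes number $O(2^{s(d-1)}\log n)$. Their total volume is $O(2^{-s}\log n)$.

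For each maximal flat cube with $s\le J$, store its position, the value of $F_B$ at its top vertex, and a $2^{s-J}$-approximation of the records counted there, if there are any. On this cube, we obtain an estimate $\tilde F_B$ with
$$|\tilde F_B-F_B|\le2^{s-J+1}(1+F_B).$$
Set $\tilde F_B=0$ on the rest of $B$, which has volume $O(2^{-J}\log n)$. Summing over $s$, the average over $B$ of $\min\{1,|\tilde F_B-F_B|/(1+F_B)\}$ is $O(2^{-J}\log^2n)$. Since $2^{s(d-1)}2^{J-s}\le2^{J\kappa}$, the orthant uses $O(2^{J\kappa}\log^{O(1)}n)$ bits.

Let $\tilde c$ be the sum of the $2^d$ corner estimates, and let $\tilde c=0$ at levels above $K$. Each corner count is at most $c_D(q)$. So the truncated error of $\tilde c$ is at most the sum of the truncated errors at the corners. Its expectation is
$$O\Big(\sum_{k\le K}(k+1)^{d-1}2^{-k}\,2^{k-K}\log^2n+\sum_{k>K}(k+1)^{d-1}2^{-k}\Big)=O(2^{-K}\log^{d+2}n)=O(\delta).$$
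The total size is
$$\sum_{k\le K}O\big((k+1)^{d-1}2^k\,2^{(K-k)\kappa}\log^{O(1)}n\big)=O\big(\delta^{-\kappa}\log^{O(1)}n\big).\qquad\blacksquare$$
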